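\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert}
\newcommand{\TV}[1]{\nrm{#1}_{\mathrm{TV}}}
\newcommand{\Dn}{\nrm{\Delta_n}_\infty}
\newcommand{\etab}{\bar\eta}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}

\title{A Central Limit Theorem for Sums of Bounded Functions\\
of $\eta$-Mixing Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
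\maketitle

\begin{abstract}
The strong law of Kontorovich and Brockwell bounds the error of an empirical
average through one number, the norm $D$ of the $\eta$-mixing matrix. We ask
when this number forces the error to be Gaussian. For a sum of $[0,1]$-valued
functions of the process, with variance $\sigma^2$, we bound the Kolmogorov
distance to the normal law by a constant times $D^2/\sigma$ times a power of
$\log(2+\sigma/D^2)$. We assume no stationarity, Markov property or growth
rate of the variance. The resulting condition for asymptotic normality,
$\sigma/D^2\to\infty$, cannot be weakened. At least one logarithm is needed in
the rate, even when $D$ is arbitrarily close to $1$.
\end{abstract}

\section{Introduction}

A law of large numbers says that an empirical average is close to its mean,
and a central limit theorem describes the error that remains. The first such
description was given by de Moivre for coin tossing. Laplace, Lyapunov and
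Lindeberg extended it to general independent summands, and Berry and Esseen
found its accuracy. The study of dependent summands goes back to Markov and
Bernstein. For inhomogeneous Markov chains it led to the theorem of
\citet{dobrushin56}, which says how fast the contraction of a chain may
deteriorate before asymptotic normality is lost.

For processes that are neither Markov nor stationary, the role of the
contraction coefficient is taken by the $\eta$-mixing matrix $\Delta_n$. This
matrix comes from the theory of measure concentration
\citep{marton98,samson00,chazottes07,kontram08}. \citet{kontbrock08} used it
to prove a strong law with a finite-sample guarantee: the empirical frequency
$\hat P_n(A)$ of a set $A$ deviates from its mean by more than $t$ with
probability at most $2\exp(-nt^2/2\Dn^2)$. We ask for the counterpart of
Dobrushin's theorem in their setting. How large must the standard deviation
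$\sigma$ of $n\hat P_n(A)$ be, compared with $\Dn$, for the error to be nearly
Gaussian?

There is an obvious guess. The martingale differences of $n\hat P_n(A)$ are
bounded by $\Dn$, so they are negligible once $\sigma/\Dn\to\infty$. Markov
chains point the same way. If all contraction coefficients are at most
$\theta$, then $\Dn\le1/(1-\theta)$, and the proof of Dobrushin's theorem by
\citet{sethuraman05} needs only $\sigma(1-\theta)\to\infty$. The guess is
nevertheless wrong. For sums of $[0,1]$-valued functions the right condition
is
\[
\sigma/\Dn^2\to\infty .
\]
We show that it is sufficient, with an error of $\Dn^2/\sigma$ up to a power
of the logarithm of this ratio (Theorem~\ref{thm:clt}). The length of the
process does not enter the bound. An example attains the error $\Dn^2/\sigma$
(Theorem~\ref{thm:square}), so the condition cannot be weakened. In
particular, if the variance grows at least linearly, then $\Dn=o(n^{1/4})$
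guarantees asymptotic normality, and $\Dn\le\varepsilon n^{1/4}$ does not for
any $\varepsilon>0$. A second example shows that the classical Berry--Esseen
rate $1/\sigma$ can fail by a logarithm even when $\Dn$ is as close to $1$ as
we please (Theorem~\ref{thm:log}).

To our knowledge, no central limit theorem in terms of $\Delta_n$ has been
given before. The nearest results use the classical mixing coefficients.
\citet{utev90} treated $\phi$-mixing arrays under Lindeberg's condition, and
\citet{rio96} obtained the Berry--Esseen rate for bounded stationary sequences
with $\sum k\phi(k)<\infty$. Without stationarity, \citet{dedecker21} proved
the rate $\sigma^{-1}\log\sigma$ in Wasserstein distance, and its square root
in Kolmogorov distance. They assume $\sum k\rho(k)<\infty$ and that variances
of sums are comparable to sums of variances. \citet{hafouta21} obtained nearly
optimal rates for bounded, exponentially $\alpha$-mixing arrays with
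$\phi(k)<1/2$ for some $k$. More recently, \citet{williams26} treated
$\phi$-mixing at a high polynomial rate, and \citet{hafouta26} proved the rate
$1/\sigma$ in quadratic Wasserstein distance for bounded sequences with
$\sum k^2\psi(k)<\infty$. Where these results apply, some give better rates
than ours. They do not answer our question, however. We allow $\Dn$ to grow,
and even a process with $\Dn$ bounded may have $\beta(k)=\phi(k)=1$ for every
$k$ (Remark~\ref{rem:beta}).

The square appears because $\Dn^2$ is the time that the process may need to
forget its whole past, as opposed to one coordinate of it. We make this
precise by showing that $\rho(k)\le C(\Dn^2/k)^{1/4}$. From this we derive a
moment inequality in terms of the true variance, which is the longest step.
We then embed the sum in a continuous martingale and correct its quadratic
variation in logarithmically many stages, until the terminal value is exactly
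normal. Several of the tools are borrowed. Interpolation was applied to
dependence coefficients by \citet{bradley85}. The martingale approximation is
that of \citet{gordin69}, the dyadic decomposition follows
\citet{peligrad05}, and blocks of comparable variance are used as in
\citet{hafouta21}. Normal approximation through the quadratic variation of an
embedded martingale is the method of \citet{eldan20}. A logarithm is also
known to be unavoidable in the rate for bounded martingale differences
\citep{bolthausen82}.

Our results concern bounded summands only. The power of the logarithm that the
proof yields is large, and we do not determine the best one.

Section~\ref{sec:notation} fixes the notation and recalls the martingale
inequalities that we use. Section~\ref{sec:moments} contains the estimates on
mixing, moments and quadratic variation. The central limit theorem is stated
and proved in Section~\ref{sec:clt}, and the two examples are in
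Section~\ref{sec:sharp}. The proof of the moment inequality occupies the
Appendix.

\section{Notation and Definitions}
\label{sec:notation}

Let $X_1,\ldots,X_n$ take values in a standard Borel space $\Omega$, and write
$X_{i:j}=(X_i,\ldots,X_j)$. Let $\calF_b$ be the $\sigma$-algebra generated by
$X_{1:b}$, with $\calF_0$ trivial. We write $\P_b$, $\E_b$ and $\Var_b$ for
probability, expectation and variance given $\calF_b$. The letters $C$ and $c$
stand for positive absolute constants, which may change at each occurrence.

For probability measures put $\TV{P-Q}=\sup_A|P(A)-Q(A)|$. The
\emph{$\eta$-mixing coefficients} are, for $i<j$,
\[
\etab_{ij}=\operatorname*{ess\,sup}_{y,w,w'}
\TV{\calL(X_{j:n}\mid X_{1:i}=(y,w))-\calL(X_{j:n}\mid X_{1:i}=(y,w'))}.
\]
Here $y$ has the law of $X_{1:i-1}$, and $w,w'$ are drawn independently from
the law of $X_i$ given $X_{1:i-1}=y$. We set $\etab_{ii}=1$. These numbers
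form the upper-triangular matrix $\Delta_n$, and
\[
\Dn=\max_{i}\sum_{j\ge i}\etab_{ij}.
\]

\begin{rem}
\citet{kontbrock08} take the essential supremum with respect to a dominating
product measure. This can only increase the coefficients, so our upper bounds
apply to theirs. For finite $\Omega$ they handle impossible histories by
taking the smallest limit along strictly positive approximations of the law.
That convention agrees with ours. One inequality holds because conditional
laws given possible histories vary continuously. For the other, define the
transition kernels at an impossible history by reading it from the left and
replacing each impossible symbol by a possible one. Then mix every kernel with
the uniform law, with a weight tending to $0$.
\end{rem}

Throughout, $D$ is a number with $D\ge\Dn$, and
\[
L=\lceil D^2\rceil .
\]
An \emph{additive functional} is a sum
\[
S=\sum_{j=1}^nY_j,\qquad Y_j=f_j(X_j)-\E f_j(X_j),
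\]
with measurable $f_j:\Omega\to[0,1]$. Its variance is denoted by $\sigma^2$.
For the empirical measure $\hat P_n(A)=n^{-1}\sum_j\one_A(X_j)$, the choice
$f_j=\one_A$ gives $S=n(\hat P_n(A)-\E\hat P_n(A))$. When $\sigma>0$, we
measure the distance to the standard normal distribution function $\Phi$ by
\[
\calK(S)=\sup_x|\P(S\le\sigma x)-\Phi(x)| .
\]
For an integer interval $I$ we write $S_I=\sum_{j\in I}Y_j$, and
$S_{>b}=S_{(b,n]}$. These are again additive functionals. Finally, put
\begin{equation}
\label{eq:gordin}
m_b=\E_bS_{>b},\qquad d_i=\E_iS-\E_{i-1}S=Y_i+m_i-m_{i-1},
\qquad \mu(I)=\sum_{i\in I}\E d_i^2 .
\end{equation}
Thus $m_0=m_n=0$ and $\mu((0,n])=\sigma^2$.

We shall use the following classical facts. Let $(N_i)_{i\le n}$ be a
martingale with $N_0=0$, and let $Q=(\sum_i(N_i-N_{i-1})^2)^{1/2}$ be its
square function. Then, for $p\ge2$ and $x>0$,
\begin{equation}
\label{eq:burk}
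\big\Vert\max_i|N_i|\big\Vert_p\le Cp\nrm{Q}_p,\qquad
\nrm{Q}_p\le Cp\nrm{N_n}_p,\qquad
\P(Q>x)\le \frac{C\,\E|N_n|}{x};
\end{equation}
see \citet{burkholder73}. The first two bounds also hold for continuous
martingales, with $Q^2$ the quadratic variation. By Minkowski's inequality,
the first implies
\begin{equation}
\label{eq:mink}
\nrm{N_n}_p\le Cp\Big(\sum_i\nrm{N_i-N_{i-1}}_p^2\Big)^{1/2}.
\end{equation}
We also need a lemma of \citet{garsia73}. If $(A_i)$ is adapted and
nondecreasing, $A_0=0$, and $\E_i(A_n-A_{i-1})\le\E_iU$ for all $i\ge1$ and
some $U\ge0$, then $\nrm{A_n}_q\le q\nrm{U}_q$ for $q\ge1$.

The next lemma lists the elementary consequences of the definitions.

\begin{lem}
\label{lem:basic}
Let $i\le j$.
\begin{itemize}
\item[(a)] $\etab_{ij}\le D/(j-i+1)$.
\item[(b)] Almost surely, the laws of $X_{j:n}$ under $\P_i$ and $\P_{i-1}$
are within $\etab_{ij}$ in total variation.
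\item[(c)] For a stopping time $\theta<n$, almost surely the mixing matrix of
$X_{\theta+1:n}$ under $\P_\theta$ has norm at most $D$.
\item[(d)] $|d_i|\le D$, and $\nrm{S_I}_p\le Cp\sqrt{L|I|}$ for every interval
$I$ and every $p\ge2$.
\end{itemize}
\end{lem}

\begin{proof}
Discarding coordinates cannot increase total variation, so $\etab_{ij}$ is
nonincreasing in $j$. This gives (a). Averaging over $w'$ gives (b), and (c)
follows from Fubini's theorem on each event $\{\theta=b\}$.

By (b), the $i$th martingale difference of $S_I$ is at most
$\sum_{j\in I,\,j\ge i}\etab_{ij}\le D$ in absolute value. It vanishes when
$i$ lies beyond $I$. By (a), it is at most $D|I|/u$ when $i$ lies $u$ steps
before $I$. The squares of these bounds sum to at most $3L|I|$, and
(\ref{eq:burk}) gives (d).
\end{proof}

Because of (c), each estimate below may also be applied conditionally on the
past.

\section{Moment Bounds via Martingale Differences}
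\label{sec:moments}

\subsection{From $\eta$-mixing to $\rho$-mixing}

The coefficient $\etab_{ij}$ measures the influence of a single coordinate.
The influences of different coordinates are martingale differences, so they
add in squares. This is the source of the time scale $L$.

\begin{lem}
\label{lem:mix}
Let $k\ge1$ and $p\ge2$, and let $G$ be a function of $X_{b+k:n}$ with
$\nrm{G}_p<\infty$. Then
\[
\Big\Vert\max_{i\le b}|\E_iG-\E G|\Big\Vert_p
\le Cp\,(L/k)^{(1-1/p)/2}\nrm{G}_p .
\]
In particular, the maximal correlation between $X_{1:b}$ and $X_{b+k:n}$ is at
most $C(L/k)^{1/4}$.
\end{lem}

\begin{proof}
Put $\omega=(L/k)^{1/2}$, and let $Q(G)$ be the square function of
$(\E_iG-\E G)_{i\le b}$. Lemma~\ref{lem:basic}(a) gives
$\sum_{i\le b}\etab_{i,b+k}^2\le\omega^2$. Hence
$Q(H)\le2\omega\nrm{H}_\infty$ for every bounded function $H$ of $X_{b+k:n}$.
Split $G$ at level $\lambda>0$. Since $Q$ is subadditive, the last bound in
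(\ref{eq:burk}) yields
\[
\P(Q(G)>3\omega\lambda)
\le\P\big(Q(G\one_{\{|G|>\lambda\}})>\omega\lambda\big)
\le\frac{C}{\omega\lambda}\E\big[|G|\one_{\{|G|>\lambda\}}\big].
\]
Multiplying by $(3\omega)^pp\lambda^{p-1}$ and integrating over $\lambda$, we
get $\E Q(G)^p\le C3^p\omega^{p-1}\E|G|^p$. The first bound in
(\ref{eq:burk}) now proves the inequality. The claim on correlations is the
case $p=2$.
\end{proof}

\begin{rem}
\label{rem:beta}
No such bound holds for the $\beta$- or $\phi$-mixing coefficients. For
$k\ge3$, let $O_k$ consist of the $2^{k-3}$ odd integers between $2^{k-2}$ and
$2^{k-1}$. Let the $X_t$, $t\in O_k$, be uniform on $\{1,\ldots,4^k\}$, and
let $X_{2^k}$ copy one of them, chosen uniformly. All these choices are
independent, and the remaining coordinates are $0$. For $i\in O_k$ we have
$\etab_{ij}\le2^{3-k}$ when $i<j\le2^k$. All other off-diagonal coefficients
vanish, so $\Dn\le9$ for every $n$. The event
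$X_{2^k}\in\{X_t:t\in O_k\}$ is certain, but it would have probability at most
$2^{-k}$ if $X_{2^k}$ were independent of $X_{1:2^{k-1}}$. The $\beta$- and
$\phi$-mixing coefficients therefore equal $1$ at every lag.
\end{rem}

\begin{cor}
\label{cor:partial}
For every interval $I$ we have $\nrm{S_I}_2\le C(\sigma+L)$.
\end{cor}

\begin{proof}
It suffices to treat $S_{>b}$. Choose $k\le CL$ so that the maximal
correlation at lag $k$ is at most $1/2$. With $U=S_{(0,b]}$ and
$U'=S_{>b+k}$,
\[
(\sigma+k)^2\ge\nrm{U+U'}_2^2
\ge\nrm{U}_2^2+\nrm{U'}_2^2-\nrm{U}_2\nrm{U'}_2\ge\tfrac34\nrm{U'}_2^2 .
\]
Since $|S_{>b}-U'|\le k$, the claim follows.
\end{proof}

Lemma~\ref{lem:basic}(d) bounds the moments of $S$ on the scale $D\sqrt n$,
which may be far larger than $\sigma$. We need a bound on the true scale.

\begin{thm}
\label{thm:moment}
For every additive functional $S$ and every $p\ge2$,
\[
\nrm{S}_p\le Cp^C(\sigma+L).
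\]
\end{thm}

The proof is given in the Appendix. It uses only the results above.

\subsection{Bounding the quadratic variation}

In this subsection and in Section~\ref{sec:clt}, put
\[
p_0=2+\log(2+\sigma/L).
\]
The notation $A\lesssim B$ means that $A\le Cp^CB$ for every $p\ge p_0$. Such
bounds absorb factors of $p_0$. They also hold with $2p$ in place of $p$, so
they can be multiplied by means of H\"older's inequality.

The next lemma rests on a balance. At distance $k$ from the present, a stretch
of $k$ terms fluctuates by about $\sqrt{Lk}$, and the past predicts a fraction
$\sqrt{L/k}$ of this. Each dyadic distance thus contributes about $L$.

\begin{lem}
\label{lem:interface}
Let $I=(b,b']$ and $\sigma_I=\nrm{S_I}_2$. Then
\[
\nrm{\E_bS_I}_p\lesssim L,\qquad
\nrm{\E_bS_I^2-\E S_I^2}_p\lesssim L(\sigma_I+L).
\]
\end{lem}

\begin{proof}
Let $h=\lceil2\log_2(2+\sigma/L)\rceil$, so that $h\le Cp$. For $0\le s\le h$
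put $U_s=S_{(b+2^sL,\,b']}$, an empty sum being $0$. For $\nu\in\{1,2\}$ write
\begin{equation}
\label{eq:tele}
S_I^\nu=(S_I^\nu-U_0^\nu)+\sum_{s=0}^{h}G_s,
\end{equation}
where $G_s=U_s^\nu-U_{s+1}^\nu$ for $s<h$, and $G_h=U_h^\nu$.

Corollary~\ref{cor:partial}, applied to the functional $S_I$, and
Theorem~\ref{thm:moment} give
$\nrm{S_I}_p+\nrm{U_s}_p\lesssim\sigma_I+L$. The same argument applied to $S$
gives $\nrm{U_h}_p\lesssim\sigma+L\le2^{h/2}L$. We also have
$|S_I-U_0|\le L$, and $\nrm{U_s-U_{s+1}}_p\lesssim2^{s/2}L$ by
Lemma~\ref{lem:basic}(d). Consequently
\[
\nrm{S_I^\nu-U_0^\nu}_p\lesssim L(\sigma_I+L)^{\nu-1},\qquad
\nrm{G_s}_p\lesssim2^{s/2}L(\sigma_I+L)^{\nu-1}.
\]
Now $G_s$ depends only on coordinates beyond $b+2^sL$, and $2^{s/(2p)}\le C$.
Lemma~\ref{lem:mix} therefore gives
$\nrm{\E_bG_s-\E G_s}_p\lesssim2^{-s/2}\nrm{G_s}_p$. Summing the $h+2$ terms
of (\ref{eq:tele}) completes the proof.
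\end{proof}

We now pass to continuous time. Let $(B_t)_{t\ge0}$ be a Brownian motion with
augmented filtration $(\calG_t)$. Since $\Omega$ is standard Borel, we can
realize each $X_i$ as a measurable function of $X_{1:i-1}$ and $B_i-B_{i-1}$.
For integer $b$, the law of $X_{1:n}$ given $\calG_b$ is then $\P_b$. We may
therefore write $\E_b$ for expectation given $\calG_b$ as well. The martingale
\[
M_t=\E[S\mid\calG_t],\qquad 0\le t\le n,
\]
has a continuous version, and $M_i-M_{i-1}=d_i$. For $I=(b,b']$ put
\[
M_I=M_{b'}-M_b,\qquad T_I=\langle M\rangle_{b'}-\langle M\rangle_b .
\]
Then $\E_bT_I=\E_bM_I^2$ and $\E T_I=\mu(I)$.

\begin{thm}
\label{thm:qv}
For every integer interval $I$,
\[
\nrm{M_I}_p\lesssim\sqrt{\mu(I)}+L,\qquad
\nrm{T_I-\mu(I)}_p\lesssim L\big(\sqrt{\mu(I)}+L\big).
\]
\end{thm}

\begin{proof}
Let $I=(b,b']$. By (\ref{eq:gordin}) we have $M_I-S_I=m_{b'}-m_b$, so
Lemma~\ref{lem:interface} gives $\nrm{M_I-S_I}_p\lesssim L$. Hence
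$\sigma_I\lesssim\sqrt{\mu(I)}+L$, and Theorem~\ref{thm:moment} gives the
first claim. Writing $M_I^2-S_I^2=(M_I-S_I)(M_I+S_I)$ and using the second
part of Lemma~\ref{lem:interface}, we obtain
\begin{equation}
\label{eq:predict}
\nrm{\E_bT_I-\mu(I)}_p\lesssim L\big(\sqrt{\mu(I)}+L\big).
\end{equation}
The first claim and (\ref{eq:burk}) also give
\begin{equation}
\label{eq:crude}
\nrm{T_I}_p\lesssim\mu(I)+L^2 .
\end{equation}

Since $\E d_i^2\le L$, we can cut $I$ into at most $1+\mu(I)/L^2$ consecutive
pieces, each of $\mu$-measure at most $2L^2$. After adding empty pieces, their
number $N$ is a power of two and $N\le2+2\mu(I)/L^2$. For a dyadic union
$J=(a,a']$ of pieces, put $Z_J=T_J-\E_aT_J$. If $J$ has the halves
$J'=(a,a'']$ and $J''=(a'',a']$, then
\[
Z_J=Z_{J'}+Z_{J''}+R_J,\qquad R_J=\E_{a''}T_{J''}-\E_aT_{J''}.
\]
If $J$ consists of $2^g$ pieces, then (\ref{eq:predict}) applied to $J''$
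gives $\nrm{R_J}_p\lesssim2^{g/2}L^2$. For fixed $g\ge1$, the $2^{-g}N$
variables $R_J$ form a martingale difference sequence. By (\ref{eq:mink}),
their sum has norm $\lesssim L^2\sqrt N$. The variables $Z_J$ of the single
pieces are also martingale differences, and by (\ref{eq:crude}) their sum
obeys the same bound. There are at most $Cp_0$ levels $g$, so
\[
\nrm{Z_I}_p\lesssim L^2\sqrt N\lesssim L\big(\sqrt{\mu(I)}+L\big).
\]
Adding (\ref{eq:predict}) proves the second claim.
\end{proof}

\section{The Central Limit Theorem}
\label{sec:clt}

The estimates of the previous section lead to our main theorem.

\begin{thm}
\label{thm:clt}
There is an absolute constant $C$ with the following property. Let $X_{1:n}$
take values in a standard Borel space, with $\Dn\le D$. Let
$S=\sum_j(f_j(X_j)-\E f_j(X_j))$, where $0\le f_j\le1$, and suppose that
$\sigma^2=\Var S>0$. Then $S$ can be coupled with a standard normal variable
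$Z$ so that, for all $p\ge1$,
\begin{equation}
\label{eq:coupling}
\nrm{S-\sigma Z}_p\le CD^2\big(p+\log(2+\sigma/D^2)\big)^C .
\end{equation}
Moreover,
\begin{equation}
\label{eq:be}
\calK(S)\le C\,\frac{D^2}{\sigma}\,\big(1+\log(2+\sigma/D^2)\big)^C .
\end{equation}
\end{thm}

\begin{rem}
Up to logarithms, Theorem~\ref{thm:qv} places $\langle M\rangle_n$ within
$L\sigma$ of $\sigma^2$. Repairing this discrepancy at the end would move $S$
by about $\sqrt{L\sigma}$. Instead we repair it along the way, by slightly
rescaling the increments that are still to come.
\end{rem}

\begin{proof}
Since $D^2\le L\le2D^2$, for (\ref{eq:coupling}) it suffices to construct a
coupling with $\nrm{S-\sigma Z}_p\lesssim L$. If $\sigma<2L$, any coupling
will do, by Theorem~\ref{thm:moment}. Suppose that $\sigma\ge2L$.

Put $r_s=2^{-s}\sigma$ and $h=\lfloor\log_2(\sigma/L)\rfloor$, so that
$L\le r_h<2L$ and $1\le h\le Cp_0$. Let $b_0=0$ and $b_h=n$. For $0<s<h$, let
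$b_s$ be the least $b$ with $\mu((b,n])\le r_s^2$. Put $I_s=(b_{s-1},b_s]$ and
$\mu_s=\mu(I_s)$ for $1\le s\le h$. Since $\E d_i^2\le L\le r_s^2$, we have
\[
2r_s^2\le\mu_s\le4r_s^2 .
\]
Let $\delta_0=0$ and $\delta_s=T_{I_s}-\mu_s$. Let $u_s$ be the point of
$[-1,1]$ nearest to $\delta_{s-1}/\mu_s$. It is measurable with respect to
$\calG_{b_{s-1}}$. Theorem~\ref{thm:qv} gives
\begin{equation}
\label{eq:three}
\nrm{M_{I_s}}_p\lesssim r_s,\qquad
\nrm{\delta_s}_p\lesssim Lr_s,\qquad
\nrm{u_s}_p\lesssim L/r_s .
\end{equation}

Define a continuous martingale $\tilde M$ with $\tilde M_0=0$ by
\[
d\tilde M_t=\sqrt{1-u_s}\,dM_t\quad(b_{s-1}<t\le b_s),\qquad
d\tilde M_t=dB_t\quad(t>n).
\]
As $|\sqrt{1-u}-1|\le|u|$ on $[-1,1]$, it follows from (\ref{eq:three}) that
\begin{equation}
\label{eq:close}
\Vert\tilde M_n-S\Vert_p
\le\sum_{s=1}^h\nrm{u_s}_{2p}\nrm{M_{I_s}}_{2p}\lesssim L .
\end{equation}
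Next, $\langle\tilde M\rangle_n=\sum_s(1-u_s)(\mu_s+\delta_s)$, and therefore
\[
\langle\tilde M\rangle_n-\sigma^2
=\delta_h+\sum_{s=1}^h(\delta_{s-1}-u_s\mu_s)-\sum_{s=1}^hu_s\delta_s .
\]
The definition of $u_s$ gives
$|\delta_{s-1}-u_s\mu_s|\le\delta_{s-1}^2/\mu_s$. By (\ref{eq:three}), every
term on the right has norm $\lesssim L^2$. Hence
\begin{equation}
\label{eq:clock}
\Vert\langle\tilde M\rangle_n-\sigma^2\Vert_p\lesssim L^2 .
\end{equation}

Let $\zeta=\inf\{t:\langle\tilde M\rangle_t>\sigma^2\}$, which is at most
$n+\sigma^2$. By the Dambis--Dubins--Schwarz theorem
\citep[Theorem V.1.6]{revuz99}, a continuous martingale with unbounded
quadratic variation becomes a Brownian motion when it is run in the time scale
of that variation. Thus $Z=\tilde M_\zeta/\sigma$ is standard normal. The
difference $\tilde M_n-\tilde M_\zeta$ is the integral of
$\one_{\{t\le n\}}-\one_{\{t\le\zeta\}}$ with respect to $\tilde M$. This
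integral has quadratic variation $|\langle\tilde M\rangle_n-\sigma^2|$. By
(\ref{eq:burk}) and (\ref{eq:clock}), we get
$\Vert\tilde M_n-\sigma Z\Vert_p\lesssim L$. Together with (\ref{eq:close}),
this proves (\ref{eq:coupling}).

Finally, let $\varepsilon=e\nrm{S-\sigma Z}_{p_0}/\sigma$. Markov's inequality
gives $\P(|S/\sigma-Z|>\varepsilon)\le e^{-p_0}\le L/\sigma$. As $\Phi'\le1$,
we conclude that $\calK(S)\le\varepsilon+L/\sigma$, which proves
(\ref{eq:be}).
\end{proof}

\begin{cor}
\label{cor:clt}
For each $n$, let $\hat P_n$ be the empirical measure of a process of length
$n$ with mixing matrix $\Delta_n$, let $A_n$ be a measurable set, and put
$\sigma_n^2=\Var(n\hat P_n(A_n))$. If $\sigma_n/\Dn^2\to\infty$, then
\[
\frac{n}{\sigma_n}\big(\hat P_n(A_n)-\E\hat P_n(A_n)\big)
\]
converges to the standard normal law, with all its moments. This holds in
particular if $\liminf\sigma_n^2/n>0$ and $\Dn=o(n^{1/4})$.
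\end{cor}

\begin{proof}
Divide (\ref{eq:coupling}) by $\sigma_n$.
\end{proof}

\section{Sharpness of the Bounds}
\label{sec:sharp}

Both examples are built from the simple random walk. Let $p_k$ be the law of a
sum of $k$ independent fair signs. In this section, $\nrm{\cdot}_{\ell_1}$
denotes the norm of a function on the integers. We have
$\max p_k\le C/\sqrt{k+1}$, and $p_k$ is unimodal on its parity class. Hence
\begin{equation}
\label{eq:shift}
\nrm{p_k(\cdot+t)-p_k}_{\ell_1}\le\frac{C|t|}{\sqrt{k+1}}
\qquad\text{for even }t .
\end{equation}

\subsection{The square of the norm is necessary}

A random walk can decide the fate of a block of length $D^2$ so gradually that
no single step has a total influence above $D$.

\begin{thm}
\label{thm:square}
Let $D\ge1$ and $s\ge D^2$. There are a process on three letters, of length
$n\le Cs^2/D^2$ and with $\Dn\le D$, and a set $A$, such that
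$S=n(\hat P_n(A)-\E\hat P_n(A))$ satisfies
\[
s\le\sigma\le Cs,\qquad \calK(S)\ge cD^2/s .
\]
Moreover, $\E|S-\sigma Z|\ge cD^2$ for every coupling of $S$ with a standard
normal $Z$.
\end{thm}

\begin{proof}
The alphabet is $\{-1,+1,*\}$, and $A=\{*\}$. We first construct one block.
Let $a$ be a large integer and $\ell=\lfloor a^2/4\rfloor$. Let $(R_t)$ be a
simple random walk from $0$, and let $\tau$ be its hitting time of $a$. For
$1\le t\le\ell$, put $X_t=R_t-R_{t-1}$ if $t\le\tau$, and $X_t=*$ otherwise.

Let $i<j\le\ell$ and $k=j-i-1$. Two values of $X_i$ are possible only if the
walk has not reached $a$ by time $i-1$. They lead to two positions $z\pm1$,
both at most $a$. Given the past, the law of $X_{j:\ell}$ depends only on the
position of the stopped walk at time $j-1$. By the reflection principle, the
stopped walk started at $x\le a$ is at $u<a$ after $k$ steps with probability
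\[
p_k(u-x)-p_k(2a-u-x),
\]
and its remaining mass is at $a$. Thus (\ref{eq:shift}) gives
$\etab_{ij}\le C/\sqrt{j-i}$, and the mixing matrix of the block has norm at
most $Ca$.

Let $\xi=(\ell-\tau)_+/\ell$ be the fraction of stars in the block.
Kolmogorov's maximal inequality gives $\P(\tau\le\ell)\le\ell/a^2\le1/4$. For
large $a$, the de Moivre--Laplace theorem gives $\P(\tau\le\ell/2)\ge c$.
Therefore
\begin{equation}
\label{eq:xi}
0\le\xi\le1,\qquad \P(\xi>0)\le1/4,\qquad \P(\xi\ge1/2)\ge c .
\end{equation}
If $D$ exceeds a suitable absolute constant, take $a=\lfloor c_1D\rfloor$,
with $c_1\le1$ so small that the norm is at most $D$. Otherwise take $\ell=1$,
and let $X_1$ be $*$ with probability $1/4$ and $+1$ with probability $3/4$.
In both cases $cD^2\le\ell\le D^2$, and the fraction $\xi$ of stars satisfies
(\ref{eq:xi}).

By (\ref{eq:xi}), the variance $v$ of $\xi$ is at least $c$. H\"older's
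inequality gives $\E\xi\,\E\xi^2\le\P(\xi>0)\,\E\xi^3$, and so
\[
\kappa=\E(\xi-\E\xi)^3\ge\E\xi^3-3\,\E\xi\,\E\xi^2\ge\tfrac14\E\xi^3\ge c .
\]

Now concatenate $N$ independent blocks, where
$N=\max(N_0,\lceil s^2/(v\ell^2)\rceil)$ and $N_0$ is a large absolute
constant. This does not increase the norm of the mixing matrix. We have
$\sigma=\ell\sqrt{vN}\in[s,Cs]$ and $n=N\ell\le Cs^2/D^2$. Expanding the
characteristic function of $S/\sigma$ gives, uniformly for $0\le t\le1$,
\[
\E\sin(tS/\sigma)=-\frac{\kappa t^3e^{-t^2/2}}{6v^{3/2}\sqrt N}+O(1/N),
\]
with an absolute constant in the remainder. Fix a smooth probability density
$g$ with compact support in $(0,1)$, and put $H(x)=\int g(t)\sin(tx)\,dt$.
Then $\E H(Z)=0$, while for large $N_0$,
\[
|\E H(S/\sigma)|\ge c/\sqrt N\ge cD^2/\sigma .
\]
Since $H'$ is integrable, the left side is at most $C\calK(S)$. Since $H'$ is
bounded, it is also at most $C\,\E|S/\sigma-Z|$. Both lower bounds follow.
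\end{proof}

\begin{cor}
\label{cor:exact}
Let $D_k\ge1$ and $s_k>0$ be given sequences. The following are equivalent.
\begin{itemize}
\item[(a)] $s_k/D_k^2\to\infty$.
\item[(b)] Whenever $S^{(k)}$ is an additive functional, with standard
deviation at least $s_k$, of a process whose mixing matrix has norm at most
$D_k$, we have $\calK(S^{(k)})\to0$.
\end{itemize}
Furthermore, for each $\varepsilon\in(0,1]$ and all large $n$, there is an
additive functional of a process of length $n$ with
$\Dn\le\varepsilon n^{1/4}$, $\sigma^2\ge n$ and $\calK(S)\ge c\varepsilon^2$.
\end{cor}

\begin{proof}
By (\ref{eq:be}), (a) implies (b). If (a) fails, then $s_k\le KD_k^2$ along a
subsequence, for some $K\ge1$. Theorem~\ref{thm:square} with $s=KD_k^2$ gives
functionals with $\calK\ge c/K$ along it. For the last claim take
$D=\varepsilon n^{1/4}$ and $s=\sqrt n$, and pad the process to length $n$
with the constant symbol $+1$.
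\end{proof}

\subsection{Example: A Logarithm Is Necessary}

Independent variables have $\Dn=1$, and for them $\calK(S)\le C/\sigma$. This
rate can be lost under an arbitrarily small increase of the norm.

\begin{thm}
\label{thm:log}
Let $n\ge3$ be odd and $0<\varepsilon\le1/2$. Define a law on $\{-1,+1\}^n$ by
\[
\P(X_{1:n}=x)=2^{-n}\Big(1+\frac{\varepsilon}{x_1+\cdots+x_n}\Big).
\]
Then $\Dn\le1+C\varepsilon$. For $A=\{+1\}$, the functional
$S=n(\hat P_n(A)-\E\hat P_n(A))$ satisfies
\[
\sigma^2=\frac{n-\varepsilon^2}{4},\qquad
\calK(S)\ge c\,\varepsilon\,\frac{\log n}{\sqrt n}.
\]
\end{thm}

\begin{proof}
Let $R=\sum_jX_j$. By symmetry the masses sum to $1$, and we have
$\E R=\varepsilon$ and $\E R^2=n$. Since $S=(R-\varepsilon)/2$, this gives the
variance. As $p_n(u)\ge c/\sqrt n$ for odd $u$ between $1$ and $\sqrt n$,
\[
\P(S>0)=\P(R\ge1)=\frac12+\varepsilon\sum_{u\ge1}\frac{p_n(u)}{u}
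\ge\frac12+c\,\varepsilon\,\frac{\log n}{\sqrt n}.
\]

It remains to bound the mixing coefficients. Let $i<j$, and put $k=j-i-1$ and
$\ell=n-j+1$. Condition on a history $x_{1:i-1}$ with sum $z$, and on
$X_i=\pm1$. With respect to the uniform law, $X_{j:n}$ then has a density
proportional to
\[
g_\pm(v)=1+\varepsilon\sum_u\frac{p_k(u)}{z\pm1+u+v},\qquad
v=x_j+\cdots+x_n,
\]
where $u$ runs over the support of $p_k$. Both functions take values in
$[1/2,3/2]$. The total variation distance of the two laws is therefore at most
$C\sum_vp_\ell(v)|g_+(v)-g_-(v)|$.

Put $\gamma(t)=1/(t+1)-1/(t-1)=-2/(t^2-1)$ for even $t$, and $\gamma(t)=0$ for
odd $t$. Then $g_+(v)-g_-(v)=\varepsilon(\gamma*p_k)(z+v)$, and so
\[
\etab_{ij}\le\frac{C\varepsilon}{\sqrt\ell}\nrm{\gamma*p_k}_{\ell_1}.
\]
The function $\gamma$ is even, and its sum telescopes to $0$. Hence
\[
\gamma*p_k=\sum_{t>0}\gamma(t)\big(p_k(\cdot+t)+p_k(\cdot-t)-2p_k\big).
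\]
The second difference in this sum is the convolution of a first difference of
$p_{\lfloor k/2\rfloor}$ with one of $p_{\lceil k/2\rceil}$. By
(\ref{eq:shift}), its norm is at most $C\min(1,t^2/(k+1))$ for even $t$.
Summing over $t$ gives $\nrm{\gamma*p_k}_{\ell_1}\le C/\sqrt{k+1}$. Thus
\[
\etab_{ij}\le\frac{C\varepsilon}{\sqrt{(j-i)(n-j+1)}},
\]
and the sum of these bounds over $j>i$ is at most $C\varepsilon$.
\end{proof}

\appendix

\section{Proof of the moment inequality}

We prove Theorem~\ref{thm:moment}. Consider the variance that remains at time
$b$, and its maximum:
\[
V_b=\Var_bS=\E_b\sum_{i>b}d_i^2,\qquad V^*=\max_{0\le b\le n}V_b .
\]
Garsia's lemma applies to $A_b=\sum_{i\le b}d_i^2$ with $U=L+V^*$. Together
with (\ref{eq:burk}), it gives
\begin{equation}
\label{eq:garsia}
\nrm{S}_p\le Cp^2\big(\nrm{V^*}_{p/2}+L\big)^{1/2},\qquad p\ge2 .
\end{equation}
We must therefore show that the remaining variance seldom becomes large,
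however long the process runs. A union bound over time loses a logarithm of
the length. We first accept this loss, and then use the resulting estimate
only on distant windows, where mixing absorbs it.

\subsection{A bound with a logarithmic loss}

\begin{lem}
\label{lem:rough}
Suppose that $f_j=0$ outside an interval $(a,a+\ell]$. Then, for $p\ge2$,
\[
\nrm{S}_p\le C\big(p+\log(3+\ell/L)\big)^C(\sigma+L).
\]
\end{lem}

\begin{proof}
Increasing $p$ if necessary, we may assume that $p\ge4+\log(3+\ell/L)$. Let
$\Lambda=\max_b\nrm{S_{>b}}_p$, which is finite. Fix an integer $k\ge L$ and
put $b_s=a+sk$. If $b_{s-1}<b\le b_s$, then
$|S_{>b}-S_{>b_{s+1}}|\le2k$. If $b\le b_{-1}$, then $S_{>b}=S_{>b_0}$. Also
$V_b=0$ for $b\ge a+\ell$. Therefore
\[
V^*\le8k^2+2\max_{-1\le s\le\lceil\ell/k\rceil}\;
\max_{0\le b\le b_s}\E_bS_{>b_{s+1}}^2 .
\]
Each $S_{>b_{s+1}}^2$ has mean at most $C(\sigma+L)^2$, by
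Corollary~\ref{cor:partial}. We bound the deviations from these means by
Lemma~\ref{lem:mix} with exponent $p/2$. The maximum over $s$ costs a factor
of at most $(3+\ell/k)^{2/p}\le C$, so
\[
\nrm{V^*}_{p/2}\le C\big(k^2+\sigma^2+p(L/k)^{1/4}\Lambda^2\big).
\]
The same bound holds when $S$ is replaced by any of its tails $S_{>b}$,
because a tail of a tail is a tail of $S$. Thus (\ref{eq:garsia}) gives
\[
\Lambda\le Cp^2\big(k+\sigma+p^{1/2}(L/k)^{1/8}\Lambda\big).
\]
Take $k=\lceil C_1p^{20}\rceil L$, with $C_1$ so large that the last term
contributes at most $\Lambda/2$. The lemma follows.
\end{proof}

\subsection{Smooth windows}

The martingale differences $d_j$ depend on the whole past, so
Lemma~\ref{lem:mix} does not apply to them. We compare their contribution to
the variance with the variance of a function of a window alone.

\begin{lem}
\label{lem:window}
Let $w:\mathbb Z\to[0,1]$ vanish outside an interval of length $3\ell$, and
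suppose that $|w_{j+1}-w_j|\le1/\ell$ for all $j$. Then $G=\sum_jw_jY_j$
satisfies
\[
\Big(\sqrt{\Var G}-\Big(\sum_jw_j^2\,\E d_j^2\Big)^{1/2}\Big)^2
\le C(L/\ell)^{1/4}(\sigma^2+L^2).
\]
\end{lem}

\begin{proof}
By (\ref{eq:gordin}) and summation by parts,
\[
G-\sum_{j=1}^nw_jd_j=\sum_{j=1}^{n-1}(w_{j+1}-w_j)m_j .
\]
For $j\le j'$, Lemma~\ref{lem:mix} and Corollary~\ref{cor:partial} give
\[
|\E m_jm_{j'}|=|\E m_jS_{>j'}|
\le C\Big(\frac{L}{j'-j+1}\Big)^{1/4}(\sigma^2+L^2).
\]
The nonzero coefficients $w_{j+1}-w_j$ lie in an interval of length $3\ell+1$
and are at most $1/\ell$ in size. Hence the second moment of
$G-\sum_jw_jd_j$ is at most $C(L/\ell)^{1/4}(\sigma^2+L^2)$. The triangle
inequality completes the proof.
\end{proof}

\subsection{Removing the logarithm}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
We show that there is an absolute constant $K$ such that, for $p\ge2$,
\begin{equation}
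\label{eq:tail}
\P(V^*>x)\le\Big(\frac{Cp^CL^2}{x}\Big)^p
\qquad\text{whenever }x\ge K(\sigma^2+L^2).
\end{equation}
Integrating (\ref{eq:tail}) gives $\nrm{V^*}_{p/2}\le Cp^C(\sigma^2+L^2)$, and
the theorem then follows from (\ref{eq:garsia}). Fix such an $x$. The
constants $C$ below do not depend on $K$, which we take sufficiently large.
We set $Y_j=d_j=0$ for $j>n$.

\medskip\noindent\emph{Step 1: cells.}
Let $k=\lfloor x/(6L)\rfloor$. A \emph{cell of scale} $s\ge0$ is an interval
$J=(u\ell,(u+1)\ell]$, where $\ell=2^sk$ and $u\ge2$ is an integer. Note that
\begin{equation}
\label{eq:scale}
L/\ell\le12\cdot2^{-s}L^2/x\le12\cdot2^{-s}/K .
\end{equation}
The weight $w_J(j)=(1-\operatorname{dist}(j,J)/\ell)_+$ equals $1$ on $J$ and
vanishes outside $J^+=((u-1)\ell,(u+2)\ell]$. We discard the cells for which
$J^+$ lies beyond $n$. Put $t_J=(u-2)\ell$ and $G_J=\sum_jw_J(j)Y_j$. For
$0\le b\le t_J$ define
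\[
v_b(J)=\Var_bG_J,\qquad W_b(J)=\E_b\sum_jw_J(j)^2d_j^2 .
\]
The process $W_b(J)$ is a nonnegative martingale. Applying
Lemma~\ref{lem:window} under $\P_b$ and using (\ref{eq:scale}), we get
\begin{equation}
\label{eq:compare}
\big(\sqrt{v_b(J)}-\sqrt{W_b(J)}\big)^2\le CK^{-1/4}2^{-s/4}(V_b+L^2).
\end{equation}

Let $\calJ(b)$ be the family of cells, of all scales, with
$2\ell\le u\ell-b\le6\ell$. It contains at most five cells of each scale, and
all of them satisfy $b\le t_J$. The cells of scale $s$ cover the sites up to
$n$ in $(b+3\ell,b+6\ell]$, so the whole family covers $(b+3k,n]$. Moreover
$J^+\subset(b+\ell,b+8\ell]$, so each site lies in at most $C$ of the
intervals $J^+$ with $J\in\calJ(b)$. Since $d_j^2\le L$ and $3kL\le x/2$, it
follows that
\begin{equation}
\label{eq:cover}
V_b\le\frac x2+\sum_{J\in\calJ(b)}W_b(J),\qquad
\sum_{J\in\calJ(b)}W_0(J)\le C\sigma^2 .
\end{equation}

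\medskip\noindent\emph{Step 2: some cell must gain variance.}
For a cell of scale $s$ put
\[
\lambda_J=v_0(J)+c_02^{-s/4}x .
\]
By (\ref{eq:compare}) at time $0$ and (\ref{eq:cover}), we have
$\sum_{J\in\calJ(b)}v_0(J)\le C(\sigma^2+L^2)\le Cx/K$. We fix a small
absolute constant $c_0$, and then take $K$ large, so that
\[
\sum_{J\in\calJ(b)}\lambda_J<x/32\qquad\text{for every }b .
\]
On the event $V^*>x$, let $\tau$ be the first time at which $V_\tau>x$. By
(\ref{eq:compare}) and (\ref{eq:cover}),
\[
V_\tau\le\frac x2+2\sum_{J\in\calJ(\tau)}v_\tau(J)+CK^{-1/4}V_\tau .
\]
For large $K$ the last term is at most $V_\tau/4$, so the sum is at least
$x/8$. Consequently
\begin{equation}
\label{eq:gain}
v_\tau(J)>4\lambda_J\qquad\text{for some }J\in\calJ(\tau).
\end{equation}

\medskip\noindent\emph{Step 3: the variance of a cell has no large jump.}
Fix a cell $J$ and drop it from the notation. Let $\theta$ be the first time
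$b\le t_J$ at which $v_b>\lambda$, with $\theta=\infty$ if there is none. Since
$v_0\le\lambda$, we have $\theta\ge1$. We claim that
\begin{equation}
\label{eq:overshoot}
v_\theta\le2\lambda\qquad\text{on }\{\theta<\infty\}.
\end{equation}

Let $\pi$ and $\pi'$ be the laws of $G$ under $\P_b$ and $\P_{b-1}$, where
$1\le b\le t_J$. By Lemma~\ref{lem:basic}(a) and (b), they are within
$D/\ell\le L/\ell$ in total variation. Hence
$\pi\otimes\pi\le\pi'\otimes\pi'+\nu$ for a measure $\nu\le\pi\otimes\pi$ of
mass at most $2L/\ell$. Integrate $(y-y')^2/2$, and apply the Cauchy--Schwarz
inequality to the integral against $\nu$. With Lemma~\ref{lem:rough} under
$\P_b$, this gives
\begin{align*}
v_b&\le v_{b-1}+C(L/\ell)^{1/2}\big(\E_b(G-\E_bG)^4\big)^{1/2}\\
&\le v_{b-1}+C(L/\ell)^{1/2}\log^C(\ell/L)\,(v_b+L^2).
\end{align*}
Since $2^s\le\ell/L$, we also have
\begin{equation}
\label{eq:floor}
L^2\le x\le C(\ell/L)^{1/4}\lambda .
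\end{equation}
At $b=\theta$ we have $v_{b-1}\le\lambda<v_b$, and so
\[
v_\theta\le\lambda+C(L/\ell)^{1/4}\log^C(\ell/L)\,v_\theta .
\]
By (\ref{eq:scale}), the coefficient of $v_\theta$ on the right is at most
$1/2$ for large $K$. This proves (\ref{eq:overshoot}).

\medskip\noindent\emph{Step 4: a further doubling is unlikely.}
Work under $\P_\theta$ on the event $\theta<\infty$, and put
$\bar G=G-\E_\theta G$. For $\theta\le b\le t_J$ we have
$v_b\le\E_b\bar G^2$. The variable $\bar G$ depends only on coordinates at
least $\ell$ steps after $t_J$. Let $q=9p$. By Lemmas~\ref{lem:mix}
and~\ref{lem:rough}, and by (\ref{eq:overshoot}) and (\ref{eq:floor}),
\begin{align*}
\Big(\E_\theta\max_{\theta\le b\le t_J}|\E_b\bar G^2-v_\theta|^q\Big)^{1/q}
&\le C(L/\ell)^{3/8}\big(q+\log(\ell/L)\big)^C(v_\theta+L^2)\\
&\le Cq^C(L/\ell)^{1/9}\lambda .
\end{align*}
Markov's inequality and (\ref{eq:overshoot}) now give
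\begin{equation}
\label{eq:double}
\P_\theta\Big(\max_{\theta\le b\le t_J}v_b>4\lambda\Big)
\le\big(Cp^CL/\ell\big)^p .
\end{equation}

\medskip\noindent\emph{Step 5: summation.}
Suppose that $V^*>x$, and let $J$ be a cell as in (\ref{eq:gain}). Its
stopping time satisfies $\theta_J\le\tau\le t_J$, and (\ref{eq:overshoot})
rules out $\theta_J=\tau$. Thus $V_{\theta_J}\le x$. For large $K$, the right
side of (\ref{eq:compare}) at time $\theta_J$ is then at most $\lambda_J/4$.
Since $v_{\theta_J}(J)>\lambda_J$, the event
\[
\mathcal A_J=\{\theta_J<\infty,\ W_{\theta_J}(J)\ge\lambda_J/4\}
\]
occurs, and it is followed by the event in (\ref{eq:double}).

The event $\mathcal A_J$ belongs to $\calF_{\theta_J}$. Doob's inequality
gives $\P(\mathcal A_J)\le4W_0(J)/\lambda_J$. Over all cells of scale $s$ we
have $\sum_JW_0(J)\le3\sigma^2\le3x$, and hence
$\sum_J\P(\mathcal A_J)\le C2^{s/4}$. This bound does not involve $n$.
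Combining it with (\ref{eq:double}) and (\ref{eq:scale}), we obtain
\[
\P(V^*>x)\le\sum_{s\ge0}C2^{s/4}\Big(\frac{Cp^C2^{-s}L^2}{x}\Big)^p
\le\Big(\frac{Cp^CL^2}{x}\Big)^p,
\]
which is (\ref{eq:tail}).
\end{proof}

\end{document}
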